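\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\Rad}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\bk}{\bar\kappa}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{Weight Estimation and Generalization under Label Shift\\ from One Concentration Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

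\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization guarantee of Azizzadenesheli (2020) for label shift, including the four confidence bounds on which it rests. One leave-one-out lemma controls the feature means, the forward operator and the excess risk, for categorical and normed labels alike. The only concentration result we import is Hoeffding's lemma for a bounded scalar variable. Some constants in the original statement are false as printed. We prove the corrected statement and give a counterexample for each correction.
\end{abstract}
\textit{keywords: label shift, importance weights, envelope, generalization.}

\section{Introduction}
A predictor is often used on a population whose labels occur at other rates than in its training data. Suppose that a laboratory trains a model to recognize defects in steel from ultrasound scans, and a factory then applies it to its own production. A crack gives the same echo in both places, but cracks are much rarer in the factory, where no scan is labeled. This is label shift, and it raises two questions.
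\begin{itemize}
\item How accurately can unlabeled scans reveal the new label distribution, whether the label is a type of defect or a continuous quantity such as its depth?
\item How much target risk is lost by training with estimated importance weights?
\end{itemize}

For categorical labels, \citet{lipton} estimate the weights by inverting a confusion matrix, and \citet{rlls} regularize the inversion and bound the target risk. \citet{source}, hereafter [A], extends both methods to general feature maps and to normed label spaces. This gives four estimators, \textbf{E1}--\textbf{E4}, with confidence bounds (Theorems 4.1--4.4 of [A]). The main result, Theorem 4.5 of [A], bounds the excess target risk of importance weighted empirical risk minimization (ERM) with any of them.

The proof in [A] has eight lemmas and imports four further tools: matrix concentration \citep{tropp}, concentration of Hilbert space martingales \citep{pinelis}, an oracle inequality \citep{pires}, and the generalization theorem of \citet{rlls} with its MDFR lemma, which draws on the inequalities of McDiarmid and Freedman.

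Our proof has three lemmas and quotes none of these results. It starts from the observation that every random quantity in the problem is a supremum of averages over a class with a known \emph{envelope}, that is, a function dominating the whole class. For the norm of a vector or an operator, the envelope is a constant. For differences of weighted losses, it is the importance weight, whose supremum and second moment are exactly the two R\'enyi quantities in the theorem. Deleting one observation moves such a supremum by at most the envelope at that observation, and this gives every tail bound we need. The remaining steps hold sample by sample, so the same data may serve for both estimation and ERM.

We keep the assumptions, estimators, sample size thresholds and rates of [A]. The printed theorem cannot be proved verbatim, because it is false: it lacks two factors of $\sqrt2$, a kernel normalization and an absolute value. Remark~\ref{rem:compare} lists these changes, and Appendix~\ref{app:counter} shows that none can be dropped. The complete proof is Appendix~\ref{app:proofs}.

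\section{Preliminaries}
Let $\PP$ and $\QQ$ be the source and target distributions on $\X\times\Y$, with $\QQ_\Y\ll\PP_\Y$ and importance weight $\omega=d\QQ_\Y/d\PP_\Y$. We write $\mu h$ for $\int h\,d\mu$. Under label shift, conditional expectations given $Y$ agree in the two domains. Hence
\begin{equation}\label{eq:shift}
\QQ h=\PP(\omega h)\qquad\text{for all bounded measurable }h.
\end{equation}
The exponentiated R\'enyi divergences are $d_\infty=\esssup\omega$ and $d_2=\PP\omega^2$. Since $\PP\omega=1$, we have $d_2\le d_\infty$.

Fix a loss $\ell:\Y\times\Y\to[0,1]$ and a class $\FF$ of predictors $f:\X\to\Y$. Put $\ell_f(x,y)=\ell(y,f(x))$ and $L(f,\QQ)=\QQ\ell_f$. The class $\G=\{\omega\ell_f:f\in\FF\}$ has Rademacher complexity
\[
\Rad_M(\G)=\E\sup_{l\in\G}\frac1M\sum_{i=1}^M\xi_i\,l(Z_i),
\]
where the $Z_i\sim\PP$ and the uniform signs $\xi_i$ are all independent.

We observe $n$ labeled source points and $m$ unlabeled target points, all independent. The weights are estimated from $\alpha n$ source points and the $m$ target points. Throughout, $0<\delta<1$, suprema and minimizers are taken to be measurable, and Hilbert spaces are real and separable.\footnote{[A] allows complex scalars. A symmetric positive definite kernel is real valued, and taking real parts increases neither norm in Eq.~\eqref{eq:reg}, so nothing is lost.} We use Hoeffding's lemma \citep{hoeffding}: if $|\zeta|\le b$, then $\log\E e^{s(\zeta-\E\zeta)}\le s^2b^2/2$ for all real $s$.

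\section{Problem Setup}
Both settings of [A] have the following form. There is a Hilbert space $\HH$ of functions on $\Y$ with $v(y)=\langle\psi(y),v\rangle$ and $\|\psi(y)\|\le\beta$. There is a fixed feature map $\phi$ from $\X$ to a Hilbert space $\KK$ with $\|\phi(x)\|\le\rho$. The shift $\theta=\omega-1$ lies in $\HH$, and $\|\theta\|\le\tmax$. Define
\[
p=\E_\PP\phi(X),\qquad q=\E_\QQ\phi(X),\qquad T=\E_\PP[\phi(X)\otimes\psi(Y)].
\]
Then $Tv=\E_\PP[v(Y)\phi(X)]$, so Eq.~\eqref{eq:shift} gives
\begin{equation}\label{eq:linear}
T\theta=q-p.
\end{equation}
As in [A], $T$ has full column rank (categorical labels) or a bounded inverse (normed labels). In both cases $\|Tv\|\ge\sigma\|v\|$ for all $v$, where $\sigma=1/\|T^\dagger\|$. The two settings enter the bounds through a function $a(N)$ and numbers $\lambda$ and $\nu$.

\subsection{Categorical Label Spaces}
Here $\Y=\{1,\dots,k\}$, $\HH=\R^k$, $\psi(y)=e_y$, and $\phi=g:\X\to[-1,1]^d$. Thus $\beta=1$ and $\rho=\sqrt d$. We set
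\[
a(N)=\sqrt{\frac dN\log\frac{6d}\delta},\qquad
\lambda=2\sqrt{\frac{2d}{\alpha n}\log\frac{6(d+k)}\delta},\qquad \nu=\sqrt2.
\]

\subsection{General Normed Label Spaces}
Here $\HH=\KK$ is the reproducing kernel Hilbert space of a kernel $\kappa$ with $\bk=\sup_y\kappa(y,y)<\infty$. We take $\psi(y)=\kappa_y$ and $\phi(x)=\kappa_{u(x)}$ for a given $u:\X\to\Y$. Thus $\beta=\rho=\sqrt{\bk}$. We set
\[
a(N)=2\sqrt{\frac{2\bk}N\log\frac6\delta},\qquad
\lambda=2\bk\sqrt{\frac2{\alpha n}\log\frac6\delta},\qquad \nu=1.
\]

\section{Estimation and Generalization}
All our tail bounds come from the following lemma. It is of a classical type, and its proof uses the martingale device of \citet{yurinskii}.

\begin{lemma}\label{lem:envelope}
Let $\wh\mu_N$ be the empirical measure of $N$ independent draws from $\mu$. Let $\mathcal C$ be a class of functions with $|h|\le w\le b$ for all $h\in\mathcal C$, where $w$ is a function and $b$ a constant. Put $\Phi=\sup_{h\in\mathcal C}(\mu-\wh\mu_N)h$. For $t>0$, with probability at least $1-e^{-t}$,
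\[
\Phi\le\E\Phi+\min\Big\{b\sqrt{\frac{2t}N},\ \frac{bt}{3N}+\sqrt{\frac{2t\,\mu w^2}N}\Big\}.
\]
\end{lemma}
The proof is in Appendix~\ref{pf:envelope}.

\subsection{Categorical and Normed Label Spaces}
Let $\wh p,\wh q,\wh T$ be the sample averages corresponding to $p,q,T$, and put $A=a(\alpha n)+a(m)$.

\begin{lemma}\label{lem:moments}
We have $\|\wh T-T\|\le(2-\nu)\lambda$ with probability at least $1-\delta/3$, and $\|\wh p-p\|+\|\wh q-q\|\le\nu A$ with probability at least $1-2\delta/3$.
\end{lemma}
The proof is in Appendix~\ref{pf:moments}. The \emph{direct} estimator is $\wh\theta=\wh T^\dagger(\wh q-\wh p)$. It is \textbf{E1} for categorical labels and \textbf{E3} for normed labels. The \emph{regularized} estimator, respectively \textbf{E2} and \textbf{E4}, is any
\begin{equation}\label{eq:reg}
\wh\theta\in\argmin_{v\in\HH}\ \|\wh Tv-\wh q+\wh p\|+\Delta_T\|v\|.
\end{equation}
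As in [A], the penalty is an upper bound on the operator error. Precisely, we allow any $\Delta_T$ such that $\|\wh T-T\|\le\Delta_T\le\lambda$ with probability at least $1-\delta/3$. By Lemma~\ref{lem:moments}, the computable choice $\Delta_T=\lambda$ qualifies.

\begin{lemma}\label{lem:perturb}
Suppose that $\|\wh p-p\|+\|\wh q-q\|\le\Delta$ and $\|\wh T-T\|\le\Delta_T$. Then
\begin{align*}
\sigma\|\wh\theta-\theta\|&\le2(\Delta+\Delta_T\tmax)&&\text{for the regularized estimator,}\\
(\sigma-\Delta_T)\|\wh\theta-\theta\|&\le\Delta+\Delta_T\tmax&&\text{for the direct estimator.}
\end{align*}
\end{lemma}
The proof is in Appendix~\ref{pf:perturb}.

\begin{theorem}[Confidence bounds]\label{thm:est}
Let $\wh\theta$ be any of \textbf{E1}--\textbf{E4}, and assume $\lambda\le\sigma/2$ if it is a direct estimator. With probability at least $1-\delta$,
\[
\|\wh\theta-\theta\|\le\epsilon(\delta):=2\|T^\dagger\|\,(cA+\lambda\tmax),
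\]
where $c=\sqrt2$ for \textbf{E2} and $c=1$ otherwise.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:moments} and a union bound, Lemma~\ref{lem:perturb} applies with $\Delta=\nu A$ on an event of probability at least $1-\delta$. For the regularized estimator, use $\Delta_T\le\lambda$ and $c=\nu$. For the direct estimator, take $\Delta_T=(2-\nu)\lambda$. Then $\sigma-\Delta_T\ge\nu\sigma/2$, so the error is at most $2(A+\Delta_T\tmax/\nu)/\sigma\le\epsilon(\delta)$.
\end{proof}

The condition $\lambda\le\sigma/2$ is exactly the sample size requirement of [A]. In the two settings it reads
\[
n\ge\frac{32}\alpha\|T^\dagger\|^2d\log\frac{6(d+k)}\delta
\qquad\text{and}\qquad
n\ge\frac{32}\alpha\|T^\dagger\|^2\bk^2\log\frac6\delta.
\]

\begin{remark}
Since $T$ is compact, the bounded inverse assumed in [A] forces $\dim\HH<\infty$. For \textbf{E3}, the operator $\wh T$ is injective on the event above, so $\wh T^\dagger$ is the inverse used in [A].
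\end{remark}

\subsection{Generalization}
Let $\wh\PP_N$ be the empirical measure of $N$ source points, whose indices are chosen independently of the data. They may overlap with the points used for $\wh\theta$. For $\gamma\ge0$, importance weighted ERM returns
\[
\wh f\in\argmin_{f\in\FF}\wh\PP_N(\wh\omega_\gamma\ell_f),\qquad\wh\omega_\gamma=1+\gamma\wh\theta.
\]

\begin{theorem}[Generalization guarantee]\label{thm:gen}
Under the conditions of Theorem~\ref{thm:est}, let $1\le M\le N$ and $t=\log(2/\delta)$. With probability at least $1-3\delta/2$,
\begin{align*}
L(\wh f,\QQ)-\inf_{f\in\FF}L(f,\QQ)\le{}&\beta\big(\gamma\epsilon(\delta)+|1-\gamma|\tmax\big)+2\Rad_M(\G)\\
&+\min\Big\{d_\infty\sqrt{\frac{2t}M},\ \frac{d_\infty t}{3M}+\sqrt{\frac{2d_2t}M}\Big\}.
\end{align*}
\end{theorem}
The proof is in Appendix~\ref{pf:gen}. Algorithm 1 of [A] has $N=n$, and Theorem 4.5 of [A] corresponds to $M=\alpha n$. The held-out variant in Eq.~(1) of [A] is the case $N=(1-\alpha)n$.

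\begin{remark}[Comparison with the printed statement]\label{rem:compare}
Our failure probability is $3\delta/2$ in place of $3\delta$, and our term linear in $t$ is smaller by a factor of three. There are four other differences. Omitting any one of them makes the statement false, even at confidence $1-3\delta$.
\begin{enumerate}
\item[(a)] The first entry of the minimum is printed as $d_\infty\sqrt{t/M}$. That version does follow from ours when $d_\infty\ge3$. Indeed, it is trivial if $d_\infty\sqrt{t/M}\ge1$, and otherwise our second entry is at most $(\frac13+\sqrt{2d_\infty})\sqrt{t/M}\le d_\infty\sqrt{t/M}$.
\item[(b)] For normed labels, our risk bound has $\sqrt{\bk}\,\tmax$ wherever the printed one has $\tmax$. This costs nothing if $\bk\le1$. Our confidence radius has $\sqrt{\bk}$ in place of $\bk$ in its first two terms, which costs nothing if $\bk\ge1$. For normalized kernels neither changes.
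\item[(c)] We have $|1-\gamma|$ in place of $1-\gamma$. This changes nothing for $\gamma\le1$.
\item[(d)] The radius of \textbf{E2} is printed with $c=1$. Our proof gives $c=1$ whenever $g$ takes values in $[0,1]^d$, as classifiers and softmax outputs do (Appendix~\ref{pf:moments}).
\end{enumerate}
\end{remark}

\section{Related Works}
The problem, the estimators and the form of both theorems come from [A], which builds on \citet{lipton} and \citet{rlls}. Theorem 1 of the latter is the closest earlier risk bound. R\'enyi divergences were used to analyze importance weighting by \citet{cortes}.

The regularized half of Lemma~\ref{lem:perturb} is the triangle inequality argument of \citet{pires}, restricted to the one penalty and the one comparison point that are needed. The leave-one-out martingale is due to \citet{yurinskii}, and Bernstein bounds for norms of sums were derived from it by \citet{ps}. Symmetrization \citep{bm} and passing to excess losses \citep{kol} are standard. We claim none of these devices as new. Our contribution is the reduction of the whole theorem to a single envelope bound, together with the corrected constants.

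Among later works, \citet{dussap} treat several estimators of class proportions through a common Hilbert space feature map and obtain deviation bounds similar to Eq.~\eqref{eq:hilbert}. \citet{li} construct finite sample confidence regions for categorical weights by linear programming. \citet{liu} study the ill-posed continuous problem under a source condition, using spectral regularization and the squared loss. These works analyze other procedures and do not give Theorem~\ref{thm:gen}.

\section{Conclusion}
The guarantees of [A] follow from one concentration lemma and two deterministic comparisons, one for the estimator and one for ERM. The type of label space affects only the constants, and the two stages need not use independent data.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:envelope}}\label{pf:envelope}
\begin{proof}
Let $Z_1,\dots,Z_N$ be the sample, and let $\E_i$ denote expectation given $Z_1,\dots,Z_i$. We may assume $V:=\mu w^2>0$. Put
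\[
S=N\Phi=\sup_h\Big(N\mu h-\sum_jh(Z_j)\Big),\qquad
S_i=\sup_h\Big(N\mu h-\sum_{j\ne i}h(Z_j)\Big).
\]
Then $|S-S_i|\le w(Z_i)$, so $\eta_i=\E_i(S-S_i)$ satisfies $|\eta_i|\le w(Z_i)$. Since $S_i$ does not involve $Z_i$, we have $\E_iS_i=\E_{i-1}S_i$, and therefore
\[
D_i:=\E_iS-\E_{i-1}S=\eta_i-\E_{i-1}\eta_i.
\]
Hoeffding's lemma gives $\log\E_{i-1}e^{sD_i}\le s^2b^2/2$. Also, for $0<s<3/b$, the inequalities $\log x\le x-1$ and $j!\ge2\cdot3^{j-2}$ give
\[
\log\E_{i-1}e^{sD_i}\le\E_{i-1}(e^{s\eta_i}-1-s\eta_i)
\le\sum_{j\ge2}\frac{s^jb^{j-2}V}{j!}\le\frac{s^2V}{2(1-sb/3)}.
\]
Let $\Lambda(s)$ be either bound. Successive conditioning yields $\E e^{s(S-\E S)}\le e^{N\Lambda(s)}$. By Markov's inequality, $S-\E S\le(t+N\Lambda(s))/s$ with probability at least $1-e^{-t}$. In the first case, $1/s=b\sqrt{N/(2t)}$ gives the threshold $b\sqrt{2Nt}$. In the second, $1/s=b/3+\sqrt{NV/(2t)}$ gives $bt/3+\sqrt{2NVt}$. Both thresholds are deterministic, so we may use the smaller one.
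\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{pf:moments}
\begin{proof}
Let $\overline W$ be the mean of $N$ independent copies of a Hilbert space vector $W$ with $\|W\|\le b$. Expanding the square gives $\E\|\overline W-\E W\|^2\le b^2/N$. Apply Lemma~\ref{lem:envelope} to the linear functionals of norm at most one, with $t=\log(3/\delta)$. With probability at least $1-\delta/3$, for every $z>0$,
\begin{equation}\label{eq:hilbert}
\|\overline W-\E W\|\le\frac{b(1+\sqrt{2t})}{\sqrt N}
\le C_z\cdot2b\sqrt{\frac{2(t+z)}N},\qquad C_z=\sqrt{\frac{2+1/z}8}.
\end{equation}
The second step is Cauchy--Schwarz, and serves only to match the constants of [A]. Note that $C_{\log2}<1$ and $C_{\log4}<0.584<2-\sqrt2$.

For the operator, take $W=\phi(X)\otimes\psi(Y)$ and $b=\rho\beta$ in the Hilbert--Schmidt norm, which dominates the operator norm. The claim follows with $z=\log2$ for normed labels, and with $z=\log(2(d+k))\ge\log4$ for categorical labels.

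For $p$ and $q$ it suffices to show that a mean of $N$ copies of $\phi(X)$ has error at most $\nu a(N)$ with probability at least $1-\delta/3$. For normed labels this is Eq.~\eqref{eq:hilbert} with $z=\log2$. For categorical labels, apply Lemma~\ref{lem:envelope} to the $2d$ one-element classes $\{g_j\}$ and $\{-g_j\}$, with $b=1$, $\E\Phi=0$ and $t=\log(6d/\delta)$. With probability at least $1-\delta/3$, every coordinate error is at most $\sqrt{2t/N}$, so the Euclidean error is at most $\sqrt2\,a(N)$.
\end{proof}
If $g$ takes values in $[0,1]^d$, the last step applies to $g_j-\frac12$ with $b=\frac12$. We may then take $\Delta=A$ in the proof of Theorem~\ref{thm:est}, which gives $c=1$ for \textbf{E2}.

\subsection{Proof of Lemma~\ref{lem:perturb}}\label{pf:perturb}
\begin{proof}
Let $r(v)=\wh Tv-\wh q+\wh p$. By Eq.~\eqref{eq:linear}, $\|r(v)-T(v-\theta)\|\le\Delta+\Delta_T\|v\|$ for all $v$. In particular, $\|r(\theta)\|\le\Delta+\Delta_T\|\theta\|$. For the regularized estimator, minimality gives
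\begin{align*}
\sigma\|\wh\theta-\theta\|\le\|T(\wh\theta-\theta)\|
&\le\|r(\wh\theta)\|+\Delta_T\|\wh\theta\|+\Delta\\
&\le\|r(\theta)\|+\Delta_T\|\theta\|+\Delta\le2(\Delta+\Delta_T\|\theta\|).
\end{align*}
For the direct estimator, $\wh T(\theta-\wh\theta)$ is the orthogonal projection of $r(\theta)$ onto the finite dimensional range of $\wh T$. Hence $(\sigma-\Delta_T)\|\wh\theta-\theta\|\le\|\wh T(\wh\theta-\theta)\|\le\|r(\theta)\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{pf:gen}
\begin{proof}
Fix $f_0\in\FF$. Put $h_f=\omega(\ell_f-\ell_{f_0})$ and $\Phi=\sup_f(\PP-\wh\PP_N)h_f$. The definition of $\wh f$ gives $\wh\PP_N[\wh\omega_\gamma(\ell_{\wh f}-\ell_{f_0})]\le0$. Since $|\ell_f-\ell_{f_0}|\le1$, every sample satisfies
\begin{align}
L(\wh f,\QQ)-L(f_0,\QQ)=\PP h_{\wh f}
&\le\Phi+\wh\PP_N[(\omega-\wh\omega_\gamma)(\ell_{\wh f}-\ell_{f_0})]\nonumber\\
&\le\Phi+\sup_y|\theta(y)-\gamma\wh\theta(y)|\nonumber\\
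&\le\Phi+\beta\big(\gamma\|\wh\theta-\theta\|+|1-\gamma|\tmax\big).\label{eq:basic}
\end{align}
Theorem~\ref{thm:est} gives $\|\wh\theta-\theta\|\le\epsilon(\delta)$ except with probability $\delta$. The class $\{h_f\}$ has envelope $w=\omega$, with $b=d_\infty$ and $\PP w^2=d_2$. So by Lemma~\ref{lem:envelope} and $M\le N$, the difference $\Phi-\E\Phi$ is at most the minimum in the theorem, except with probability $e^{-t}=\delta/2$.

It remains to bound $\E\Phi$. The term involving $f_0$ has mean zero, and $\wh\PP_N$ is the average of the empirical measures of its $M$-point subsamples. With an independent copy $(Z_i')$ of the sample, two uses of Jensen's inequality give
\[
\E\Phi\le\E\sup_{l\in\G}(\PP-\wh\PP_M)l
\le\E\sup_{l\in\G}\frac1M\sum_{i=1}^M\big(l(Z_i')-l(Z_i)\big)\le2\Rad_M(\G).
\]
In the last step we multiply the $i$th summand by $\xi_i$, which preserves the law because $Z_i$ and $Z_i'$ can be swapped, and then split the supremum.

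Thus the claimed bound holds with $L(f_0,\QQ)$ in place of the infimum. Let $L(f_0,\QQ)$ decrease to the infimum along a sequence. The events on which the bound fails increase, so their union also has probability at most $3\delta/2$.
\end{proof}

\section{Counterexamples to the Printed Constants}\label{app:counter}
Nothing here is used in the proofs above. The items follow Remark~\ref{rem:compare}, with $N=n$ and $M=\alpha n$. We write $G$ for a standard normal variable.

One fact is needed. If $\wh T$ is invertible and its least singular value exceeds $\Delta_T$, then the direct estimate $v_0$ is the only solution of Eq.~\eqref{eq:reg}. Indeed, for $v\ne v_0$ the objective is $\|\wh T(v-v_0)\|+\Delta_T\|v\|>\Delta_T\|v_0\|$.

\paragraph{(a) The first entry of the minimum.}
Take $\PP=\QQ$, $\gamma=\tmax=0$ and the zero-one loss. Let $Y$ be uniform on $\{1,2\}$, let $S$ be an independent sign with mean $z/\sqrt n>0$, and put $X=(Y,S)$ and $g(X)=e_Y$. Let $\FF=\{f_+,f_-\}$, where $f_\pm$ errs exactly when $S=\pm1$. Then $2\Rad_M(\G)=M^{-1}\E|\sum_i\xi_iS_i|\le M^{-1/2}$.

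As $n\to\infty$, ERM selects $f_+$ with probability tending to $\Pr(G>z)$, and its excess risk is then $z/\sqrt n$. Set $\delta=\Pr(G>z)/4$, so that $t\sim z^2/2$ as $z\to\infty$. A bound with first entry $Cd_\infty\sqrt{t/M}$ is at most $(1+C\sqrt t)/\sqrt{\alpha n}$. If $C<\sqrt{2\alpha}$, it therefore fails with probability above $3\delta$ for large $z$ and $n$. So no $C<\sqrt2$ works for all $\alpha$.

\paragraph{(b) The kernel scale.}
Let $\Y=\R$, $s(y)=\max(-1,\min(1,y))$ and $\kappa(y,y')=\bk s(y)s(y')$. Then $\HH=\R s$ and $\|s\|=\bk^{-1/2}$. Let $X=Y$ be uniform on $\{\pm1\}$ under $\PP$, and let $u$ be the identity. Then $\wh T=T=\bk I$.

Let $\QQ(Y=1)=1$ and $\bk=16$, so that $\theta=s$ and we may take $\tmax=1/4$. Use the two constant predictors $\pm1$, with $\ell(1,-1)=1/2$, $\ell(-1,1)=1$ and no loss for a correct prediction. For $\gamma=0$, ERM selects $-1$ with probability tending to one. Its excess risk is $1/2$, while the printed bound tends to $1/4$.

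If instead $\QQ=\PP$ and $\tmax=0$, then for large $n$ neither the function $\wh\theta$ nor the printed radius depends on $\bk$. But $\|\wh\theta\|$ is proportional to $\bk^{-1/2}$, so that radius fails as $\bk\to0$.

\paragraph{(c) The absolute value.}
For $\gamma>1$, $\tmax>0$ and finite $\FF$, the printed bound tends to $(1-\gamma)\tmax<0$ as $n,m\to\infty$.

\paragraph{(d) The radius of E2.}
Take $\PP=\QQ$, $\tmax=0$, $k=d=2$ and $\pi=\PP(Y=2)=0.01$. Let $X=(Y,S)$, where $S$ is a sign if $Y=1$ and zero if $Y=2$, with $\E S=\mu\in(0,\pi)$. Put $g(X)=(S,S)$ if $Y=1$ and $g(X)=(1,-1)$ if $Y=2$. The columns of $T$ are $\mu(1,1)$ and $\pi(1,-1)$, so $\sigma=\sqrt2\mu$. With $J=\log(12/\delta)$, the printed radius and $\lambda$ are
\[
\epsilon_0=\frac2\mu\Big(\sqrt{J/M}+\sqrt{J/m}\Big),\qquad\lambda=4\sqrt{(J+\log2)/M}.
\]
Let $\wh\mu,\wh\pi$ be the source estimates of $\mu,\pi$, and let $\widetilde\mu$ be the target estimate of $\mu$. By the fact above, $\wh\theta_1=\widetilde\mu/\wh\mu-1$ whenever $\sqrt2\min(\wh\mu,\wh\pi)>\Delta_T$. We fix a large $J$, let $M\to\infty$, and use the central limit theorem in two ways.

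First, let $\Delta_T=\lambda$, $\mu=4.25\sqrt{J/M}$ and $m=M^2$. The event $2.85\le\wh\mu\sqrt{M/J}\le2.87$ has limiting probability $\Pr(1.38\sqrt J\le\sqrt{0.99}\,G\le1.40\sqrt J)$. This exceeds $\delta=12e^{-J}$ for large $J$, because $1.38^2/1.98<1$. On this event $\sqrt2\,\wh\mu>\lambda$. Also $\wh\pi\to\pi$ and $\widetilde\mu/\mu\to1$ in probability. Hence $\wh\theta_1>0.48$ on it, apart from a set of vanishing probability, whereas $\epsilon_0\to2/4.25<0.471$. So Theorem 4.2 of [A] fails as printed.

Second, take the allowed penalty $\Delta_T=\|\wh T-T\|=\sqrt2\max(|\wh\mu-\mu|,|\wh\pi-\pi|)$, with $\mu=M^{-1/2}$ and $M=m^2$. Consider the event
\[
0.5\mu<\wh\mu<0.51\mu,\qquad|\wh\pi-\pi|<0.5\mu,\qquad\widetilde\mu<-1.3\sqrt{J/m}.
\]
Its limiting probability is $c_0\Pr(\sqrt{0.99}\,G>1.3\sqrt J)$, with $c_0>0$ independent of $J$. This exceeds $3\delta$ for large $J$. On this event $\wh\theta_1<-1.25\epsilon_0$ for large $M$. Take $\gamma=0.8/\epsilon_0$, which tends to zero. Then $\wh\omega_\gamma(1)<0$, so under the zero-one loss ERM prefers the constant predictor $2$ to the perfect predictor. For the class of these two predictors, the excess risk is $0.99$, while the bound with $\epsilon_0$ tends to $0.8$. So Theorem 4.5 of [A] fails with $c=1$.

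For the particular penalty $\Delta_T=\lambda$, we have refuted only the confidence radius $\epsilon_0$. We make no claim about the risk bound formed from that invalid radius.

\end{document}
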